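# Robust Uniqueness for Exchanges: Price-Time Priority, Iceberg Orders, and Parity

Claude

*Autonomous unpublished manuscript*

## Abstract

Garg and Sarswat proved that three properties determine the trades of a continuous double auction with price-time priority. We extend this theorem in two ways. First, we give a specification for round-robin models of iceberg orders and parity allocation, two cases they left open, and prove that it admits exactly one trade log for each order book. Second, we bound the error of a log that violates the specification. Suppose the log becomes correct once $\delta\ge1$ units of orders and trades are disregarded. Under price-time priority, at most $\delta$ units of the product end up with the wrong orders, however long trading continues, and this bound is attained. For $n\geq20$ instructions, the worst case is $\Theta(\delta+n\ell)$ under parity with lot $\ell$ and time priority within each participant. It is $\Theta(\delta+n^2\ell)$ with icebergs of peak at most $\ell$. If a share is reserved for the order that sets the best price, uniqueness survives, but the error has no bound in terms of $\delta$, $n$, and $\ell$.

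## 1 Introduction

A regulator who audits an exchange has two logs: the order book, which lists the instructions received, and the trade book, which lists the transactions made. Garg and Sarswat [1] put such audits on a formal footing. Their global uniqueness theorem says that positive bid-ask spread, price-time priority, and conservation leave only one possible trade book. An exchange can therefore be checked by replaying its order book.

The theorem has two limitations. It covers only price-time priority, and [1] asks what the specification should be for iceberg orders and for parity/priority allocation. It also says nothing about a trade book that contains a mistake. If an exchange loses one unit of one order, every later transaction may differ from the replay. The regulator then needs to know how much of the product has ended up in the wrong hands.

We address both limitations. We give one specification that covers price-time priority and round-robin models of icebergs and parity, and we prove uniqueness for it. We then determine how far a faulty trade book can be from the correct one. The three rules behave very differently. Price-time priority never amplifies a fault, parity can amplify it linearly in the number of instructions, and icebergs can amplify it quadratically.

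### 1.1 Overview of the allocation rules

Under every rule, an incoming order trades with the best-priced resident orders first. The rules differ in how orders at the same price share it.

- **Price-time priority.** Older orders are filled first.
- **Iceberg orders.** An iceberg offers its quantity in slices of a fixed size, called its peak. When a slice is used up, the next one joins the back of the queue [12].
- **Parity.** Participants take turns, receiving one lot per turn. Each participant fills its own orders from oldest to newest. In parity/priority allocation, the order that set the best price also receives a reserved share [13].

We model these mechanisms, not the full rulebook of any exchange.

### 1.2 Results

Call a trade book *compliant* if it satisfies the specification. The *defect* of an arbitrary trade book is the least number of units of orders and trades that must be disregarded to make it compliant. The *distance* between two trade books is the number of units that must be transferred between orders to make their net positions agree. Sections 2 and 3 give the precise definitions.

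- **Global uniqueness.** In each of our models, every order book has exactly one compliant trade book (Theorem 2). The price-time case is the main theorem of [1].

- **Robust uniqueness.** Our main result, Theorem 3, bounds the distance from any trade book to the compliant one. Theorem 4 gives matching examples. For $n\ge20$ instructions and defect at most $\delta$, where $\delta\geq1$, the largest possible distance is bounded as follows. The bounds do not depend on the sizes of the orders.

| Market | At most | At least |
|---|---|---|
| Price-time priority | $\delta$ | $\delta$ |
| Parity with lot $\ell$, no reserved share | $\delta+6n\ell$ | $\max(\delta,\ n\ell/12)$ |
| Icebergs with peaks at most $\ell$ | $\delta+2n^2\ell$ | $\max(\delta,\ n^2\ell/1600)$ |

- **Setter priority.** With a reserved share, the compliant trade book is still unique. However, five instructions and defect one can give an arbitrarily large distance (Proposition 2).

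- **Disjoint violations.** Under price-time priority, if $h$ units are misplaced, then the logs contain $h$ violations of the three properties, no two of which share a unit (Theorem 5).

Unlike the proofs in [1], ours have not been checked in a proof assistant.

### 1.3 Related work

Garg and Sarswat [2] later obtained a verified $O(n\log n)$ implementation of their specification, together with a matching lower bound. The model and the uniqueness theorem there are those of [1]. Garg, Raja, Sarswat, and Singh [3] formalize call auctions and build checkers for them. Litchev et al. [4] verify an engine that reconstructs an order book from an exchange's feed. Passmore and Ignatovich [5] study the verification of trading venues more broadly. We are not aware of an earlier uniqueness theorem for icebergs or parity, or of earlier bounds on how these rules amplify faults.

Several of our tools are classical. Testing an allocation by comparing one claimant's last unit with another's next unit is standard in apportionment [9]. Comparing a round-robin scheduler with a fluid one, using virtual finishing times, comes from fair queueing [10, 11]. The violations in Section 8 are analogous to blocking pairs in stable matching.

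**Comparison with known perturbation bounds.** Yudovina [6, Lemma 4.1] and Kelly and Yudovina [7, Lemma 3.1] study books of unit orders under price priority. They show that adding one order changes every later state by one order. The price-time case of our Proposition 1 is essentially their lemma, with quantities and deletions added. It reflects the general link between order-preserving and nonexpansive maps [8]. For price-time priority, our contribution is the passage to arbitrary logs and their violations. For icebergs and parity the one-order lemma is false, as Section 6 shows, and the upper bounds need other arguments.

### 1.4 Organization of the rest of the paper

Section 2 sets up the model, and Section 3 states the specification. Section 4 proves exact uniqueness, Section 5 proves robust uniqueness, and Section 6 shows that the bounds are tight. Section 7 treats setter priority. Section 8 applies the results to checking logs, and Section 9 lists open questions.

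## 2 Preliminaries

Quantities are nonnegative integers, and $t^+=\max(t,0)$.

### 2.1 Order books and trade books

An order $\omega$ is a bid or an ask. It has an id, a limit price, and a quantity $q(\omega)$. We allow $q(\omega)=0$, in which case the order never becomes resident. A bid and an ask are **tradable** if the bid's price is at least the ask's.

An **order book** $\mathcal I$ is a list of $n$ instructions of the form Buy $\omega$, Sell $\omega$, or Del $id$. We identify an order with the instruction that places it, and take its position in the list as its timestamp. Del $id$ refers to the latest earlier order with that id. It has no effect if that order does not exist or is not resident. This covers the structured order books of [1].

A **trade book** is a list $T=(M_1,\dots,M_n)$, where $M_k(b,a)\ge0$ is the quantity reported between bid $b$ and ask $a$ at step $k$. Thus each $M_k$ is in the canonical form of [1]. We assume nothing about the legality of these transactions. They may even name a bid or ask that is never placed, and we give such an order quantity $0$.

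Let $\mathsf{Vol}(T)$ be the sum of all entries of $T$, and let $F_T(\omega)$ be the sum of the entries that involve $\omega$. The **distance** between two trade books is
$$\mathsf{dist}(T,T')=\frac12\sum_\omega\bigl|F_T(\omega)-F_{T'}(\omega)\bigr|.$$
Put $\sigma(\omega)=1$ for bids and $\sigma(\omega)=-1$ for asks. The net positions $\sigma(\omega)F_T(\omega)$ sum to zero, so
$$\mathsf{dist}(T,T')=\sum_\omega\Bigl(\sigma(\omega)\bigl(F_T(\omega)-F_{T'}(\omega)\bigr)\Bigr)^+.\tag{1}$$
This is the number of units that must change hands to turn one set of net positions into the other.

### 2.2 Priority trees

The bids are the leaves of one rooted tree, and the asks are the leaves of another. The trees are given with the order book. Each inner node is of one of two kinds.

- A **ranked node** has a fixed linear order on its children.
- A **wheel** gives each child $c$ a **lot** $\ell(c)\in\{1,2,\dots\}\cup\{\infty\}$. A child of a wheel may have infinite lot only if it is a leaf.

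Each root is a ranked node. Its children are the price **levels**, best price first. Three cases are of particular interest.

- In a **price-time market**, each level ranks its orders by timestamp.
- In an **iceberg market**, each level is a wheel of orders. The lot of an iceberg is its peak, and the lot of an ordinary order is $\infty$.
- In a **parity market with lot $\ell$**, each level is a wheel of participants, all with the same finite lot $\ell$. Each participant ranks its orders by timestamp.

Deeper trees describe combinations of these rules, such as icebergs within participants, or displayed orders ranked ahead of hidden ones.

### 2.3 States and allocations

A **state** gives each order a remaining quantity $x(\omega)$, which is positive exactly for the **resident** orders. For a node $v$, let $x(v)$ be the sum over its leaves, and call $v$ nonempty if $x(v)>0$.

For each wheel, the state also has a **queue** of its nonempty children, in which those of infinite lot appear in timestamp order. Each child of finite lot has a **credit** $\gamma(c)\in\{1,\dots,\ell(c)\}$, the number of units left in its current turn.

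Let $\mathsf{pos}(c)$ be the position of $c$ in its parent's queue or fixed order. For $j\ge1$ and a child of finite lot, define
$$\mathsf{turn}(c,j)=\min\{t\ge1:\ j\le\gamma(c)+(t-1)\ell(c)\}.$$
For a child of infinite lot, or a child of a ranked node, put $\mathsf{turn}(c,j)=1$. The **key** of the $j$th unit of $c$ is
$$\mathsf{key}(c,j)=\bigl(\mathsf{turn}(c,j),\ \mathsf{pos}(c)\bigr).$$
Keys are compared lexicographically.

An **allocation** $y$ gives each leaf an integer $0\le y(\omega)\le x(\omega)$. Again $y(v)$ is the sum over the leaves of $v$. States change by three operations.

- **Inserting** an order sets its remaining quantity. Each child of a wheel that thereby becomes nonempty joins the back of its queue, with credit equal to its lot.
- **Removing** an order sets its remaining quantity to zero. Nodes that become empty leave their queues.
- **Executing** $y$ replaces $x$ by $x-y$, and nodes that become empty leave their queues. The remaining children of each wheel are sorted by the old key of their next unit, $\mathsf{key}(c,y(c)+1)$. If that unit was in turn $t$ and the lot is finite, the new credit is $\gamma(c)+(t-1)\ell(c)-y(c)$.

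All three operations keep the children of infinite lot in timestamp order.

## 3 The three properties

An allocation $y$ is **fair at** an inner node if, for any two distinct children $c$ and $c'$,
$$y(c')>0\ \text{ and }\ y(c)<x(c)\quad\Longrightarrow\quad \mathsf{key}(c',y(c'))<\mathsf{key}(c,y(c)+1).\tag{2}$$
It is **fair** on a tree if it is fair at every inner node.

Consider a step that takes a state $S$ and an instruction to transactions $M$ and a new state $\hat S$. If the instruction is a deletion, first remove the named order from $S$. Let $y(\omega)$ be the total quantity of $\omega$ in $M$. The specification is as follows.

1. **Positive bid-ask spread.** No bid and ask resident in $\hat S$ are tradable.
2. **Priority.** If the instruction places an order, then $y$ is fair on the tree of the opposite side.
3. **Conservation.** $M$ involves only tradable pairs of resident or incoming orders, and no order trades more than it has. The state $\hat S$ results from executing $y$ on the resident orders and then inserting any remainder of the incoming order.

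In a price-time market, (2) says that an order trades only if all more competitive orders are filled. These are then the properties of [1], except that we do not need priority on the side of the incoming order.

A trade book is **compliant** if there is a sequence of states, starting from the empty one, in which every step has the three properties.

We now measure how far a trade book $T$ is from being compliant. A **waiver** consists of reduced quantities $0\le q'\le q$ and a trade book $T'\le T$ (entrywise) such that $T'$ is compliant for the order book with quantities $q'$ and the same trees. Write
$$g=q-q',\qquad e=F_T-F_{T'}.$$
The **cost** of the waiver is
$$\mathsf{Vol}(T-T')+\sum_\omega\bigl(g(\omega)-e(\omega)\bigr)^+.\tag{3}$$
In words, we pay one for each unit of trade that is disregarded, and we may discard the corresponding unit of both its orders at no extra charge. We also pay one for each other discarded unit of an order.

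The **defect** $\delta(T)$ is the least cost of a waiver. A waiver always exists, since we may take $q'=0$ and $T'=0$. Clearly $\delta(T)=0$ if and only if $T$ is compliant. An exchange that loses one unit of one order and is otherwise correct has defect at most one, however often that unit is passed over.

## 4 Local and global uniqueness

We begin with allocations on a single tree.

**Lemma 1.** *For every state, node $v$, and integer $0\le Y\le x(v)$, the subtree of $v$ has exactly one fair allocation with $y(v)=Y$.*

*Proof.* This is clear for a leaf. For an inner node, list the pairs $(c,j)$, where $c$ is a child and $1\le j\le x(c)$, in order of key, breaking ties by $j$. Ties occur only within a child, and the units of each child appear in increasing order of $j$.

Condition (2) says that the last allocated unit of any child precedes the first unallocated unit of any other. It therefore holds exactly when $\{(c,j):j\le y(c)\}$ is an initial segment of the list. There is one initial segment of size $Y$, and it determines every $y(c)$. Now apply induction to the children. ∎

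**Theorem 1 (Local uniqueness).** *Let $S$ be a state with no tradable pair of resident orders. For every instruction, exactly one pair $(M,\hat S)$ has the three properties.*

*Proof.* By conservation, $M$ determines $\hat S$, and every transaction involves the incoming order. For a deletion this forces $M=0$, which has the three properties.

Suppose the instruction is Sell $\omega$; the case of a bid is symmetric. Let $X$ be the total remaining quantity of the bids tradable with $\omega$, and let $Y$ be the volume of $M$. Conservation gives $Y\le\min(q(\omega),X)$. If the inequality were strict, both $\omega$ and a bid tradable with it would be resident in $\hat S$. Hence $Y=\min(q(\omega),X)$. Lemma 1 now determines $y$ on the bids, and $M(b,\omega)=y(b)$.

Conversely, take this $M$. It satisfies priority by construction. It uses only tradable bids, because their levels come first and $Y\le X$. It fills either $\omega$ or all bids tradable with $\omega$, so the spread remains positive. ∎

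**Theorem 2 (Global uniqueness).** *Every order book with priority trees has exactly one compliant trade book $T^*$, and its sequence of states is unique.*

*Proof.* Apply Theorem 1 to the instructions in order. Its hypothesis holds for the empty state, and positive bid-ask spread restores it after each step. ∎

A process with the three properties of [1], run on a structured order book, produces a compliant trade book for the price-time market. Theorem 2 therefore contains the global uniqueness theorem of [1].

The specification is met by the following **round-robin algorithm**, which sends units down the tree one at a time. A ranked node passes a unit to its first nonempty child. A wheel passes it to the head of its queue and, if the head has finite lot, lowers its credit by one. The head moves to the back with full credit when its credit reaches zero, and it leaves the queue when it becomes empty.

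**Lemma 2.** *Sending $Y\le x(v)$ units from $v$ by the round-robin algorithm produces the fair allocation of total $Y$ and executes it.*

*Proof.* This is immediate at a ranked node. At a wheel, compute all keys in the initial state. The algorithm maintains three invariants:

- the queue is sorted by the keys of the children's next units;
- each credit is the unused part of the turn containing that next unit;
- if the head's next key is $(t,i)$, then all next keys are below $(t+1,i)$.

They hold initially, when every next unit is in turn $1$. If the head completes a turn, its next key becomes $(t+1,i)$. This is now the largest next key, so moving the head to the back preserves the invariants. They are also preserved when the head stays or leaves.

Thus units are served in key order, and the final queue and credits are those prescribed by execution. ∎

Since insertions take place at the back, Lemma 2 also shows that in a compliant run only the head of a queue can have less than full credit.

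## 5 Robust uniqueness

For a state and a level, add up the finite lots of the nonempty nodes below that level. The **width** $W$ of an order book is the largest such sum over all levels and all states of its compliant run. A price-time market has $W=0$. An iceberg market with peaks at most $\ell$ has $W\le n\ell$.

**Theorem 3 (Robust uniqueness).** *Let $\mathcal I$ be an order book with priority trees, $n$ instructions, width $W$, and compliant trade book $T^*$. Every trade book $T$ satisfies*
$$\mathsf{dist}(T,T^*)\le\delta(T)+2nW.$$
*In particular, the distance is at most $\delta(T)$ in a price-time market, and at most $\delta(T)+2n^2\ell$ in an iceberg market with peaks at most $\ell$. In a parity market with lot $\ell$,*
$$\mathsf{dist}(T,T^*)\le\delta(T)+6n\ell,$$
*whatever the number of participants.*

Applied to the first $k$ steps, the theorem bounds the distance at time $k$ in terms of the defect of those steps. We derive it from a comparison of two compliant runs.

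**Proposition 1.** *Let $0\le q'\le q$ and $g=q-q'$, and let $T'$ be the compliant trade book for the quantities $q'$. Put*
$$\Delta=\sigma\cdot\bigl[(q-F_{T^*})-(q'-F_{T'})\bigr].$$
*Then*
$$\sum_\omega\Delta(\omega)^+\le\sum_{\text{bids }b}g(b)+E$$
*holds with $E=2nW$. In a parity market with lot $\ell$, it also holds with $E=6n\ell$.*

*Proof of Theorem 3.* Take a waiver $(q',T')$ of least cost. Since $F_T=F_{T'}+e$, we have $\sigma(F_T-F_{T^*})=\Delta+\sigma(e-g)$. By (1) and Proposition 1,
$$\mathsf{dist}(T,T^*)\le E+\sum_{\text{bids}}\bigl[g+(e-g)^+\bigr]+\sum_{\text{asks}}(g-e)^+.$$
Now $g+(e-g)^+=e+(g-e)^+$, and the sum of $e$ over the bids is $\mathsf{Vol}(T-T')$. The right side is therefore $E$ plus the cost (3). ∎

It remains to prove the two parts of Proposition 1.

### 5.1 Arbitrary priority trees

We first study one step. Let $S$ and $S'$ be two states of the same tree, with fair allocations $y$ and $y'$. Primed symbols refer to $S'$. The queues and credits of the two states may differ.

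For a node $v$, let $U(v)$ be the change in $\sum(x-x')^+$ when both allocations are executed, where the sum is over the leaves of $v$. Let $D(v)$ be the change in $\sum(x'-x)^+$. Put $\eta(v)=\min(U(v),D(v))$. Since $U(v)-D(v)=y'(v)-y(v)$, we have
$$U(v)=\eta(v)+\bigl(y'(v)-y(v)\bigr)^+,\qquad D(v)=\eta(v)+\bigl(y(v)-y'(v)\bigr)^+.\tag{4}$$
So $\eta$ measures the new disagreement beyond that forced by unequal totals.

**Lemma 3.**

*(a) If $v$ is a leaf, or $y(v)=0$, or $y(v)=x(v)$, then $\eta(v)\le0$.*

*(b) For an inner node $v$,*
$$\eta(v)\le2w(v)+\sum_{c\text{ child of }v}\eta(c)^+.$$
*Here $w(v)=0$ for a ranked node. For a wheel, $w(v)$ is the sum of the finite lots of its children that are nonempty in $S$.*

*Proof.* (a) At a leaf, $U\le(y'-y)^+$, and we use (4). If $y(v)=0$, then $x$ is unchanged and $x'$ does not increase, so $D(v)\le0$. If $y(v)=x(v)$, then $x$ becomes zero on the leaves of $v$, so $U(v)\le0$. In the same way, $y'(v)=x'(v)$ implies $D(v)\le0$, which we use next.

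(b) Consider the two disjoint sets of children
$$P=\{c:\ y(c)<x(c),\ y(c)<y'(c)\},\qquad P'=\{c:\ y'(c)<x'(c),\ y'(c)<y(c)\}.$$
Put $a=\sum_{c\in P}(y'(c)-y(c))$ and $a'=\sum_{c\in P'}(y(c)-y'(c))$.

A child with $y(c)=x(c)$ has $U(c)\le0$. Applying (4) to the other children gives $U(v)\le a+\sum_c\eta(c)^+$. Symmetrically, $D(v)\le a'+\sum_c\eta(c)^+$. It therefore suffices to prove
$$\min(a,a')\le2w(v).$$
We may assume that both $P$ and $P'$ are nonempty.

Let $c\in P$ and $c'\in P'$. Both children are nonempty in both states. Fairness gives
$$\mathsf{key}(c',y(c'))<\mathsf{key}(c,y(c)+1),\qquad \mathsf{key}'(c,y'(c))<\mathsf{key}'(c',y'(c')+1).$$
If $v$ is ranked, or both children have infinite lot, these inequalities place $c'$ before $c$ in $S$ and after $c$ in $S'$. This is impossible. Hence $v$ is a wheel, and at most one of $P$ and $P'$ contains a child of infinite lot.

Let $\lambda$ be the largest turn of a unit allocated by $y$ to a child of $v$, and define $\lambda'$ likewise. The allocated units form an initial segment, so every $c\in P$ has
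$$\mathsf{turn}(c,y(c)+1)\ge\lambda.\tag{5}$$

Suppose that $\lambda'\le\lambda$ and that all lots in $P$ are finite. For $c\in P$, inequality (5) and the definition of $\lambda'$ give
$$y(c)\ge\gamma(c)+(\lambda-2)\ell(c),\qquad y'(c)\le\gamma'(c)+(\lambda'-1)\ell(c).$$
The first of these is trivial when $\lambda=1$. It follows that $y'(c)-y(c)\le2\ell(c)$, and so $a\le2w(v)$. Symmetrically, if $\lambda\le\lambda'$ and all lots in $P'$ are finite, then $a'\le2w(v)$.

One of these two situations always occurs. This is clear if all lots in $P\cup P'$ are finite. If $P$ contains a child of infinite lot, then (5) gives $\lambda=1\le\lambda'$, and all lots in $P'$ are finite. The remaining case is symmetric. ∎

*Proof of Proposition 1 with $E=2nW$.* Follow the two runs together, evaluating $\Delta$ on the orders placed and the trades made so far. A deletion does not change $\Delta$.

Suppose an order $\omega$ arrives. Form an auxiliary tree with a ranked root. Its children are the opposite levels tradable with $\omega$, in price order, followed by one extra leaf. Give this leaf remaining quantity $q(\omega)$ in both states, and let it receive the untraded part of $\omega$. By the proof of Theorem 1, the two runs make fair allocations on this tree, with totals $q(\omega)$ and $q'(\omega)$.

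Since the root is ranked, at most one of its children has $0<y(c)<x(c)$. By Lemma 3(a), the other children and the extra leaf have $\eta\le0$. Induction with Lemma 3(b) gives $\eta\le2W$ for any level. Hence $\eta\le2W$ at the root, and there (4) gives
$$U\le2W,\qquad D\le g(\omega)+2W.$$

If $\omega$ is an ask, then $\Delta=x-x'$ on the undeleted bids of the auxiliary tree, and deleted bids are unaffected. On the extra leaf, $x-x'$ starts at $0$ and ends at $\Delta(\omega)$. So $\sum\Delta^+$ changes by $U$. If $\omega$ is a bid, all signs are reversed, and $\sum\Delta^+$ changes by $D$. Summing over the instructions completes the proof. ∎

### 5.2 Parity markets

With many participants, the bound just proved can be of order $n^2\ell$. To save a factor of $n$, we replace the remaining quantities by virtual ones that decrease evenly across participants.

Consider a level with $r$ participants in its queue, during a compliant run. The oldest resident order of a participant is its **front** order. For a front order $\omega$, let $N(\omega)$ be the number of units the level would have to serve to fill $\omega$, if no participant ever joined or left the queue. Its **virtual quantity** is
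$$z(\omega)=N(\omega)/r.$$
For every other order, including filled and deleted ones, $z(\omega)$ is its untraded quantity.

Serving one unit at the level lowers $z$ by exactly $1/r$ on each of the $r$ front orders. A front order has $z\ge1/r$, and it reaches $z=0$ exactly when it is filled. When the front orders or the participants change, $z$ has to be recomputed. We call these changes of $z$ **corrections**.

**Lemma 4.** *In a compliant run of a parity market with lot $\ell$, the following hold.*

*(a) Every front order has $|z(\omega)-x(\omega)|\le\ell$.*

*(b) When a participant joins or leaves a queue, the corrections to the other participants have total absolute value at most $2\ell$.*

*Proof.* Let $h\in\{0,\dots,\ell-1\}$ be the part of its lot that the head has used. All other credits are full. Consider a front order whose participant has position $i$ and credit $\gamma$, and write
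$$x(\omega)+\ell-\gamma=t\ell+o,\qquad 1\le o\le\ell.$$
Counting from the start of the head's current turn, and then subtracting the $h$ units already served, we get
$$N(\omega)=tr\ell+\rho,\qquad\text{where }\rho=(i-1)\ell+o-h.$$
Thus $z(\omega)=t\ell+\rho/r$, and $|\rho|\le r\ell$.

(a) If $i>1$, then $z-x=\rho/r-o$, and both $\rho/r$ and $o$ lie in $(0,\ell]$. If $i=1$, then $z-x=\rho(1/r-1)$ and $|\rho|\le\ell$.

(b) For each other participant, $t$ and $o$ do not change, and $\rho$ changes by at most $\ell$. Indeed, $\rho$ falls by $\ell-h$ if the head leaves, falls by $\ell$ if some other participant ahead leaves, and is otherwise unchanged. Let its values be $\rho$ with $r$ participants and $\tilde\rho$ with $r-1$ participants. Then
$$\left|\frac\rho r-\frac{\tilde\rho}{r-1}\right|\le\frac{|\rho-\tilde\rho|}{r}+\frac{|\tilde\rho|}{r(r-1)}\le\frac{2\ell}{r}.$$
Now sum over the $r-1$ other participants. ∎

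*Proof of Proposition 1 with $E=6n\ell$.* We track $\Phi=\sum_\omega|z(\omega)-z'(\omega)|$, where $z$ and $z'$ belong to the two runs. By Lemma 2, an incoming order $\omega$ may be processed one unit at a time. Each unit goes to the best nonempty level tradable with $\omega$. If there is no such level, the unit is added to $z(\omega)$, which starts at $0$.

Process the first $q'(\omega)$ units in both runs simultaneously. We claim that, apart from corrections, such a pair of units does not increase $\Phi$.

**Case 1: both units are added to $\omega$.** Then $\Phi$ is unchanged.

**Case 2: the units have different destinations.** The better destination is a level that is empty in the other run. Serving it lowers $\Phi$ by $1$, and the other unit raises $\Phi$ by at most $1$.

**Case 3: both units go to the same level.** Let it have $r$ and $r'$ participants in the two runs, of which $m$ are common. By symmetry, assume $r\le r'$.

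A participant present in only one run changes $\Phi$ by $-1/r$ or $-1/r'$, respectively. A common participant changes $\Phi$ by at most $1/r-1/r'$. This is clear if its two front orders coincide. Otherwise, the older of the two is already filled in the other run. Its term therefore decreases by one of $1/r$ and $1/r'$, while the term of the younger order increases by at most the other. The total change is at most
$$m\left(\frac1r-\frac1{r'}\right)-\frac{r-m}{r}-\frac{r'-m}{r'}=\frac{2m}{r}-2\le0.$$

This proves the claim. Each of the remaining $g(\omega)$ units is processed in one run only, and raises $\Phi$ by at most $1$, again apart from corrections.

We now bound the corrections in one run using Lemma 4.

- When an order becomes resident, the corrections total at most $3\ell$: at most $\ell$ for the order itself, and $2\ell$ if its participant joins the queue.
- When an order is filled or deleted, they also total at most $3\ell$: at most $\ell$ for the order itself, and either $\ell$ for a new front order or $2\ell$ if its participant leaves.
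- At the end, we reset $z$ to the untraded quantity on each order that is still resident. This costs at most $\ell$ per order.

Each order is thus charged at most $6\ell$ in each run. After the final reset, $\Phi=\sum|\Delta|$, so
$$\sum|\Delta|\le\sum_{\text{bids}}g+\sum_{\text{asks}}g+12n\ell.$$
Net positions sum to zero in both runs, so $\sum\Delta=\sum_{\text{bids}}g-\sum_{\text{asks}}g$. Adding the two relations and dividing by two gives the result. ∎

## 6 Tightness

In this section we show that the price-time bound is exact, and that a single lost unit attains the other bounds up to constant factors.

**Theorem 4.** *Let $n\ge20$ and $\ell,\delta\ge1$. For each of the following there are an order book with $n$ instructions and a trade book $T$ as described.*

*(a) In each of the three markets, $\delta(T)\le\delta$ and $\mathsf{dist}(T,T^*)=\delta$.*

*(b) In a parity market with lot $\ell$, $\delta(T)=1$ and $\mathsf{dist}(T,T^*)\ge n\ell/12$. The same holds in an iceberg market with a single iceberg of peak $\ell$, and hence with $W=\ell$.*

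*(c) In an iceberg market in which every peak is $\ell$, $\delta(T)=1$ and $\mathsf{dist}(T,T^*)\ge n^2\ell/1600$.*

*Proof.* Shorter order books can be padded with deletions that have no effect.

**Part (a).** Place bids at prices $2$ and $1$, followed by an ask at price $1$, all of quantity $\delta$. Let $T$ match the ask with the second bid. The distance is $\delta$, and discarding the first bid is a waiver of cost $\delta$.

**Setup for (b) and (c).** All orders have the same price, and the first is a bid $s$ of one unit. Let $T$ be the compliant trade book obtained by changing the quantity of $s$ to $0$. Then $\delta(T)\le1$, with equality once $T\ne T^*$.

We display the bid queues of the two runs, head first. Lower-case letters denote ordinary bids. Capital letters denote blocks of icebergs of peak $\ell$, with quantities so large that they never run out. Credits are full unless stated otherwise. "Sell $j$" places an ask of quantity $j$, which will always be filled at once in both runs. We use two configurations.

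- In a **surplus of size $j$**, one queue is empty and the other holds one ordinary bid with $j$ units left.
- In a **swap of size $j$**, the queues are $G\,b$ and $b\,G$. Here the peaks in $G$ sum to $j$, and $b$ has quantity $j$ and has not traded in either run.

The instructions below do not depend on which run has which queue.

*Starting.* Let $G$ be a single iceberg, and write $G^\circ$ when its credit is $1$. The following seven instructions create a swap of size $\ell$.

| Instructions | One queue | Other queue |
|---|---|---|
| Buy $s$ | empty | $s$ |
| Buy $G$; Buy $u$ (one unit) | $G\,u$ | $s\,G\,u$ |
| Sell $\ell$; Buy $b$ ($\ell$ units) | $u\,G\,b$ | $G^\circ\,u\,b$ |
| Sell $1$ | $G\,b$ | $u\,b\,G$ |
| Del $u$ | $G\,b$ | $b\,G$ |

*Cycling.* From a swap of size $j$, three instructions lead to another swap of size $j$.

| Instructions | One queue | Other queue |
|---|---|---|
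| Buy $b'$ ($j$ units) | $G\,b\,b'$ | $b\,G\,b'$ |
| Sell $j$ | $b\,b'\,G$ | $G\,b'$ |
| Del $b$ | $b'\,G$ | $G\,b'$ |

The bid $b$ has traded $j$ units in one run and none in the other, and it can never trade again. Each cycle therefore contributes $j/2$ to the final distance.

**Part (b).** Start, and then cycle $\lfloor(n-7)/3\rfloor\ge n/6$ times. The distance is at least $n\ell/12$, and only one iceberg is used.

To obtain a parity market, give each order its own participant with lot $\ell$. Every ordinary bid above has quantity at most $\ell$, so it never needs a second turn. Both runs are therefore unchanged.

**Part (c).** We enlarge the swap before cycling.

*Doubling.* Suppose we have a surplus $s$ of size $j=k\ell$. Let $H$ and $K$ be blocks of $k$ icebergs each. The following $4k+9$ instructions create a surplus of size $2j$.

| Instructions | One queue | Other queue |
|---|---|---|
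| Buy $H$; Buy $K$; Buy $u$ ($j$ units) | $H\,K\,u$ | $s\,H\,K\,u$ |
| Sell $j$; Buy $b$ ($j$ units) | $K\,u\,H\,b$ | $H\,K\,u\,b$ |
| Sell $j$; Buy $b'$ ($2j$ units) | $u\,H\,b\,K\,b'$ | $K\,u\,b\,H\,b'$ |
| Sell $j$; Del $u$ | $H\,b\,K\,b'$ | $b\,H\,b'\,K$ |
| Sell $j$; delete all of $H$ | $b\,K\,b'$ | $b'\,K$ |
| Sell $2j$; delete all of $K$ | $b'$ | empty |

Let $m=2^p$ be the largest power of two with $20m\le n$, so that $m>n/40$. Proceed as follows.

1. Start, then Sell $\ell$ and delete $G$. These nine instructions leave a surplus of size $\ell$.
2. Double $p$ times, which gives a surplus $s$ of size $m\ell$.
3. Buy a block $G$ of $m$ icebergs and a bid $b$ of $m\ell$ units. The queues are now $G\,b$ and $s\,G\,b$. Sell $m\ell$ to obtain $b\,G$ and $G\,b$, a swap of size $m\ell$.

The number of instructions so far is
$$9+\sum_{i=0}^{p-1}(4\cdot2^i+9)+(m+2)=5m+9p+7\le14m.$$
At least $6m$ instructions remain, which is enough for $2m$ cycles. The distance is therefore at least $m^2\ell\ge n^2\ell/1600$. ∎

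Theorem 3 compares the total quantity traded by each order. It cannot be strengthened to compare counterparties, even under price-time priority. To see this, place $m+1$ unit bids and then $m$ unit asks, all at one price. If the first bid is lost, the defect is one, yet every ask trades with a different bid.

## 7 Setter priority

We now allow part of a level's allocation to be reserved before its wheel is used. A **reserve rule** takes the history, a level $v$, and a total $Y\le x(v)$. It returns an allocation $R$ on $v$ of total at most $Y$.

For example, call an order a *setter* if, on becoming resident, it had a strictly better price than every other resident order on its side. A level has at most one resident setter $\omega$. The *setter rule* reserves $\min(x(\omega),\lfloor0.15\,Y\rfloor)$ units for it. This is a simplified form of the priority share used at the NYSE [13].

Under a reserve rule, priority requires (2) at the root. At each level $v$, compute $R$ with $Y=y(v)$, lower $x$ by $R$, and drop the emptied nodes from their queues. Priority further requires that $y\ge R$ and that $y-R$ be fair on $v$ in this reduced state. Conservation executes $y-R$ in the reduced state. Compliance and defect are defined as before.

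**Proposition 2.** *Under any reserve rule, every order book has exactly one compliant trade book. Under the setter rule, in a parity market with lot $1$, trade books of defect one on five instructions can be arbitrarily far from the compliant one.*

*Proof.* The total volume of a step is determined as in Theorem 1. Fairness at the root determines the total of each level, and hence its reserve $R$. Since $y(v)-R(v)\le x(v)-R(v)$, Lemma 1 gives exactly one choice of $y-R$. The rest of the proofs of Theorems 1 and 2 is unchanged.

For the second claim, place a unit bid $s$ at price $2$. Then place bids $b$ and $b'$ of $200N$ units each at price $1$, from different participants. Delete $s$, and sell $200N$ units at price $1$. Neither $b$ nor $b'$ is a setter, so each receives $100N$ units.

If $s$ is given quantity $0$, then $b$ is a setter. It receives $30N+85N$ units, and $b'$ receives $85N$. This trade book has defect one and distance $15N$. ∎

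## 8 Application: checker

Condition (2) and the execution rule refer only to the total allocated to each node. A checker can therefore test compliance step by step, in time polynomial in the binary length of the logs and trees. It never has to enumerate the turns of a wheel, of which there may be exponentially many.

For price-time markets, a checker can also bound the defect by counting violations. Split each order $\omega$ into $q(\omega)$ units, and split the transactions into unit trades. Read the entries of $T$ in order of step, using any fixed order within a step. A unit trade is **void** if any of the following holds:

- one of its orders has not been placed or has been deleted;
- its orders are not tradable;
- one of its orders has no unused unit.

Otherwise the trade uses one unused unit of each order. Void trades are the violations of conservation.

A unit is **waiting** after step $k$ if, by the end of that step, its order has been placed and not deleted, and the unit has not been used. A bid unit and an ask unit form a **violating pair** in either of two cases.

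- *Spread.* Their orders are tradable, and both units are waiting after some step.
- *Priority.* One unit is waiting after some step $k$. The other is used at step $k$ in a trade with an order less competitive than that of the waiting unit.

Let $V(T)$ be the number of void unit trades plus the largest number of pairwise disjoint violating pairs.

**Theorem 5.** *In a price-time market, every trade book satisfies*
$$\mathsf{dist}(T,T^*)\le\delta(T)\le V(T).$$
*The number $V(T)$ can be computed in time polynomial in the binary length of the logs.*

*Proof.* The first inequality is Theorem 3. For the second, note that the violating pairs form a bipartite graph. By Kőnig's theorem, this graph has a vertex cover $C$ whose size equals the largest number of disjoint pairs.

Obtain $T'$ by dropping all void trades and all unit trades that use a unit of $C$. Obtain $q'$ by discarding the units of $C$ and the units they traded with.

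The remaining trades use distinct surviving units of tradable orders that are present at the time of the trade. So $T'$ satisfies conservation, and the resident quantities after each step count the surviving waiting units. A failure of spread or priority in $T'$ would give a violating pair of two surviving units. This is impossible, because $C$ is a vertex cover. Hence $(q',T')$ is a waiver.

For each order, $(g-e)^+$ is at most the number of its units in $C$ that are never used. The number of dropped trades that are not void is at most the number of used units in $C$. The cost (3) is therefore at most the number of void trades plus $|C|$, which is $V(T)$.

Finally, the void trades can be counted entry by entry. Group the units of each order by the entry of $T$ that uses them, with one further group for its unused units. Units in the same group have the same neighbours, and there are polynomially many groups. The largest number of disjoint pairs is thus the value of a maximum flow, with the group sizes as capacities. ∎

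## 9 Conclusions

The uniqueness theorem for continuous double auctions extends to round-robin icebergs and parity, including reserved shares. These rules are equally easy to specify, but they differ in their tolerance of mistakes. Under price-time priority, the number of misplaced units never exceeds the defect. In the worst case, parity amplifies a fault linearly in the length of the order book and icebergs amplify it quadratically. Under setter priority, the error can grow with the sizes of the orders.

Several questions remain. Can the defect be computed exactly in polynomial time? Is there an analogue of Theorem 5 for wheels? How much amplification occurs on real order flow, as opposed to the adversarial order books of Section 6? It would also be useful to formalize these proofs and extract a checker for icebergs and parity.

## References

[1] M. Garg and S. Sarswat. The design and regulation of exchanges: A formal approach. In *FSTTCS 2022*, LIPIcs 250, 39:1–39:21. arXiv:2210.05447.

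[2] M. Garg and S. Sarswat. Efficient and verified continuous double auctions. arXiv:2412.08624, 2024.

[3] M. Garg, N. Raja, S. Sarswat, and A. K. Singh. Double auctions: Formalization and automated checkers. arXiv:2410.18751, 2024.

[4] A. Litchev, M. Okeke, M. Sieklinski, N. Firoozye, and P. Treleaven. The verified limit order book: Formal proofs, near-zero extraction tax, and asynchronous shells for market simulation. arXiv:2612.29770, 2026.

[5] G. O. Passmore and D. Ignatovich. Formal verification of financial algorithms. In *CADE 26*, LNCS 10395, 26–41, 2017.

[6] E. Yudovina. A simple model of a limit order book. arXiv:1205.7017, 2012.

[7] F. Kelly and E. Yudovina. A Markov model of a limit order book: Thresholds, recurrence, and trading strategies. *Mathematics of Operations Research* 43(1), 2018. arXiv:1504.00579.

[8] M. G. Crandall and L. Tartar. Some relations between nonexpansive and order preserving mappings. *Proceedings of the American Mathematical Society* 78, 385–390, 1980.

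[9] H. P. Young. *Equity: In Theory and Practice*. Princeton University Press, 1994.

[10] A. Demers, S. Keshav, and S. Shenker. Analysis and simulation of a fair queueing algorithm. In *ACM SIGCOMM*, 1989.

[11] A. K. Parekh and R. G. Gallager. A generalized processor sharing approach to flow control in integrated services networks: The single-node case. *IEEE/ACM Transactions on Networking* 1(3), 344–357, 1993.

[12] Frankfurt Stock Exchange. *Market Model for the Trading Venue Xetra*, 2021.

[13] New York Stock Exchange. *NYSE Parity: Frequently Asked Questions*, 2024. https://nyse.com/publicdocs/nyse/NYSE_Parity_FAQs.pdf
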